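\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sm}{\mathcal{S}_m}
\newcommand{\Risk}{\mathrm{R}_{\D}}
\newcommand{\Remp}{\hat{\mathrm{R}}_{\Sm}}
\newcommand{\Gpop}{\mathrm{G}_{\D}}
\newcommand{\Gemp}{\hat{\mathrm{G}}_{\Sm}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Poinc}{\texttt{Poinc}}
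\newcommand{\QSB}{\texttt{QSB}}
\newcommand{\Sep}{\texttt{Sep}}

\title{A Sharp PAC-Bayesian Link Between Wide Minima and Fast Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For unbounded losses, the PAC-Bayes bound of Haddouche, Viallard, \c{S}im\c{s}ekli and Guedj decreases at rate $1/m$ until it meets a threshold, set by the gradient of the loss on unseen data. We show, under the same assumptions, that flatness on the training data shrinks this threshold exponentially. If the training loss is evaluated under worst-case weight perturbations of size $r$, the gradient term is divided by $\cosh^2(r/\sqrt c)$, where $c$ is the Poincar\'e constant of the posterior. A radius that is logarithmic in $m$ and independent of the dimension therefore gives a fast rate. We also remove the threshold at every radius, including $r=0$, and prove that the resulting gradient term is optimal up to an absolute constant. Finally, we obtain bounds with no population gradient and no smoothness constant. For Gaussian posteriors with a fixed covariance, they depend only logarithmically on the training gradients.
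\end{abstract}

\section{Introduction}

A central task of learning theory is to bound the population risk $\Risk(h)=\E_{z\sim\D}[\ell(h,z)]$ of a predictor $h\in\R^d$ in terms of its behaviour on an i.i.d.\ sample $\Sm=(z_1,\dots,z_m)$. When $d$ exceeds $m$, a useful bound must rely on something other than the number of parameters.

One candidate, proposed by \citet{hs97}, is the flatness of the loss around the trained predictor. PAC-Bayes theory \citep{mca99,cat07} suits this idea, because it studies the risk averaged over a posterior distribution $Q$, which can spread over a flat region at little cost \citep{dr17,ney17}. The same reasoning led to sharpness-aware minimisation \citep{for21}. Flatness alone does not guarantee generalisation \citep{wen23}, so one would like to know exactly what it contributes to a bound.

\citet{hvsg25} gave an answer for all nonnegative losses. Suppose that $Q$ satisfies a Poincar\'e inequality with constant $c$ and a self-bounding condition with constant $C$. With a natural choice of its parameter, their main theorem states that, with probability $1-\delta$ and for all $m$,
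\begin{equation}\label{eq:intro}
\Risk(Q)\le 2\Remp(Q)+2C\,\frac{\KL(Q,P)+\log(1/\delta)}{m}+\frac{c\,\Gpop(Q)}{C}.
\end{equation}
Here $P$ is a prior, $\Remp$ is the empirical risk and $\Gpop(Q)=\E_{z\sim\D}\E_{h\sim Q}\|\nabla_h\ell(h,z)\|^2$. The last term does not decrease with $m$, and they call the rate a transitory fast rate. That term also measures flatness on unseen data. To estimate it, they assume Lipschitz gradients and a second self-bounding condition. We know of no later improvement of \eqref{eq:intro} under its own hypotheses.

In this work, we ask how far flatness \emph{on the training sample} can reduce the last term of \eqref{eq:intro}. Let $\Remp^r(Q)$ be the empirical risk obtained when, for each example, the predictor is perturbed in the worst way within a radius $r$. Our contributions are as follows.
\begin{itemize}
\item Under the hypotheses of \eqref{eq:intro}, we prove for each $r\ge0$ and each integer $N\ge1$ that
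\[
\Risk(Q)\le 2\Remp^r(Q)+2C\,\frac{N\,\KL(Q,P)+\log(1/\delta)}{m}+\frac{c\,\Gpop(Q)}{C\,N\cosh^2(r/\sqrt c)}
\]
(Theorem~\ref{th:main}). The case $(r,N)=(0,1)$ is \eqref{eq:intro}. Optimising $N$ removes the threshold, and a radius of order $\sqrt c\,\log m$ gives a fast rate (Corollary~\ref{cor:main}).
\item We prove that the optimised gradient term, of order $\sqrt{c\,\Gpop(Q)\,\KL(Q,P)/m}\big/\cosh(r/\sqrt c)$, is optimal at every radius (Theorem~\ref{th:lower}).
\item We eliminate the population gradient by letting the perturbation range over all radii, with an exponential discount. This works for all Poincar\'e posteriors, and we identify the critical discount rate (Theorem~\ref{th:emp}).
\item For Gaussian posteriors with a fixed covariance, no worst-case perturbation is needed. Inequality \eqref{eq:intro} holds with the \emph{empirical} gradient in place of $\Gpop(Q)$, at the price of a factor $3$ on the KL term, and the dependence on this gradient can be made logarithmic (Theorem~\ref{th:gauss}). Such a replacement is impossible for general Poincar\'e posteriors.
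\end{itemize}

\section{Preliminaries}

\textbf{Framework.}
Predictors lie in a Borel set $\Hc\subseteq\R^d$, and $\|\cdot\|$ is the Euclidean norm. The data $(z_i)_{i\ge1}$ are i.i.d.\ with law $\D$ on a space $\Zc$. The loss $\ell:\Hc\times\Zc\to[0,\infty)$ is measurable, and continuous in $h$. Throughout, $P$ is a distribution on $\Hc$ that does not depend on the data, and $\delta\in(0,1]$. For a distribution $Q$ on $\Hc$, put $L_Q(z)=\E_{h\sim Q}[\ell(h,z)]$ and
\[
\Risk(Q)=\E_{z\sim\D}[L_Q(z)],\qquad \Remp(Q)=\frac1m\sum_{i=1}^m L_Q(z_i).
\]
The same two averages of $\|\nabla_h\ell\|^2$ are written $\Gpop(Q)$ and $\Gemp(Q)$. Let $\ell^0=\ell$ and, for $r>0$,
\[
\ell^r(h,z)=\sup\{\ell(h',z): h'\in\Hc,\ \|h'-h\|<r\}.
\]
By continuity, the supremum can be restricted to a countable dense set, so $\ell^r$ is measurable. We set $\Remp^r(Q)=\frac1m\sum_{i=1}^m\E_{h\sim Q}[\ell^r(h,z_i)]$. We call a minimum \emph{wide} when $\Remp^r(Q)$ stays small for large $r$.

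\medskip\noindent
\textbf{Background on Poincar\'e and separation inequalities.}
Let $\mathrm H^1(Q)$ be the set of differentiable $f:\R^d\to\R$ such that $f$ and $\|\nabla f\|$ belong to $\mathrm L^2(Q)$.

\begin{definition}[Poincar\'e inequality]
Given $c>0$, we say that $Q$ is $\Poinc(c)$ if $\Var_Q(f)\le c\,\E_Q\|\nabla f\|^2$ for every $f\in\mathrm H^1(Q)$.
\end{definition}

For instance, $\mathcal N(\mu,\Sigma)$ is $\Poinc(\|\Sigma\|_{op})$. We also need to express that two distant sets cannot both be likely.

\begin{definition}[Separation inequality]
Given $r\ge0$ and $\eta\in(0,1]$, we say that $Q$ is $\Sep(r,\eta)$ if all disjoint Borel sets $A,B$ at distance at least $r$ satisfy
\[
Q(A)\,Q(B)\le\eta\,(1-Q(A))\,(1-Q(B)).
\]
\end{definition}

Every distribution is $\Sep(r,1)$. Concentrated distributions allow a much smaller $\eta$.

\begin{proposition}\label{prop:sep}
Let $r\ge0$. \emph{(i)} If $Q$ is $\Poinc(c)$, then it is $\Sep(r,\eta)$ with $\eta=1/\cosh^{2}(r/\sqrt c)$. \emph{(ii)} If $\Sigma\neq0$, then $\mathcal N(\mu,\Sigma)$ is $\Sep(r,\eta)$ with $\eta=\exp(-r^2/(4\|\Sigma\|_{op}))$.
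\end{proposition}

Part (i) is the inequality of \citet{ft00}, who state it for Laplacians on manifolds. Part (ii) follows from Gaussian isoperimetry. Appendix~\ref{app:sep} proves both in our setting.

\medskip\noindent
\textbf{Background on time-uniform bounds.}
The next lemma is a standard exponential inequality \citep{zha06,cat07}, made uniform in $m$ by the supermartingale method of \citet{hg23} and \citet{cwr23}. Its proof is recalled in Appendix~\ref{app:pb}.

\begin{lemma}\label{lem:pb}
Let $\pi$ be a distribution on a measurable space $\Omega$ and let $\psi:\Omega\times\Zc\to[0,\infty]$ be measurable, both independent of the data. With probability at least $1-\delta$, every $m\ge1$ and every distribution $\nu$ on $\Omega$ satisfy
\[
\E_{z\sim\D}\E_{\omega\sim\nu}\big[1-e^{-\psi(\omega,z)}\big]\le\frac1m\sum_{i=1}^m\E_{\omega\sim\nu}[\psi(\omega,z_i)]+\frac{\KL(\nu,\pi)+\log(1/\delta)}{m}.
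\]
\end{lemma}

\section{A wide minimum shrinks the gradient term of Poincar\'e posteriors exponentially}

\subsection{Time-uniform bounds with a radius for heavy-tailed losses}

We keep the self-bounding condition of \citet{hvsg25}, and make explicit that the risk is finite.

\begin{assumption}\label{as:qsb}
The posterior $Q$ is \emph{quadratically self-bounded} with constant $C>0$, written $\QSB(\ell,C)$, if $\Risk(Q)<\infty$ and $\E_{z\sim\D}[L_Q(z)^2]\le C\,\Risk(Q)$.
\end{assumption}

This condition concerns only the averaged loss $L_Q$. It allows $\ell(\cdot,z)$ to be very large on sets of small posterior mass. Our main result follows.

\begin{theorem}\label{th:main}
Fix $\lambda>0$, a radius $r\ge0$ and an integer $N\ge1$. With probability at least $1-\delta$, the following statements hold for all $m\ge1$.

\emph{(i)} Let $c>0$ and $0<C<2/\lambda$. Every $Q$ that is $\Poinc(c)$ and $\QSB(\ell,C)$, with $\ell(\cdot,z)\in\mathrm H^1(Q)$ for all $z$, satisfies
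\[
\Risk(Q)\le\frac1{1-\frac{\lambda C}2}\left(\Remp^r(Q)+\frac{N\,\KL(Q,P)+\log(1/\delta)}{\lambda m}\right)+\frac{\lambda}{2-\lambda C}\cdot\frac{c\,\Gpop(Q)}{N\cosh^2(r/\sqrt c)}.
\]

\emph{(ii)} More generally, let $\eta\in(0,1]$. Every $Q$ that is $\Sep(r,\eta)$ satisfies
\[
\Risk(Q)\le\Remp^r(Q)+\frac{N\,\KL(Q,P)+\log(1/\delta)}{\lambda m}+\frac\lambda2\,\E_{z\sim\D}\left[L_Q(z)^2+\frac\eta N\Var_{h\sim Q}(\ell(h,z))\right].
\]
\end{theorem}

For $(r,N)=(0,1)$, part (i) is exactly the main theorem of \citet[Section 3.1]{hvsg25}. With $\eta=1$ as well, part (ii) is the second-moment bound of \citet[Corollary 17]{cwr23} from which they start. Optimising the two new parameters gives the following rates.

\begin{corollary}\label{cor:main}
Fix $c,C>0$ and write $K=\KL(Q,P)+\log2$. Each statement below holds with probability at least $1-\delta$, for all $m\ge1$ and all $Q$ as in Theorem~\ref{th:main}(i).

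\emph{(i)} For fixed $r\ge0$ and $\lambda\in(0,2/C)$,
\[
\Risk(Q)\le\frac1{1-\frac{\lambda C}2}\left(\Remp^r(Q)+\frac{K+\log(1/\delta)}{\lambda m}+\frac1{\cosh(r/\sqrt c)}\sqrt{\frac{2c\,\Gpop(Q)\,K}{m}}\right).
\]

\emph{(ii)} Simultaneously for all integers $k\ge\frac12\log\big(1+4mc\,\Gpop(Q)/C^2\big)$,
\[
\Risk(Q)\le2\Remp^{k\sqrt c}(Q)+\frac{2C}m\left(3K+\log\frac{(k+2)^2}{\delta}\right).
\]
\end{corollary}

The proof is in Appendix~\ref{app:cor}. In part (ii), the population gradient only sets the radius, and it does so through a logarithm. A crude upper bound on $\Gpop(Q)$ is therefore enough.

\paragraph{On the role of the radius.}
The perturbation in Theorem~\ref{th:main} affects the training loss only. The constant $C$ and the gradient are those of the original loss. Applying \eqref{eq:intro} directly to $\ell^r$ would require both quantities for $\ell^r$, and would give no damping factor. The relevant scale for $r$ is $\sqrt c$, whatever the dimension. For Gaussian posteriors with any covariance, Proposition~\ref{prop:sep}(ii) lets us replace $\cosh^2(r/\sqrt c)$ by $e^{r^2/(4c)}$, where $c=\|\Sigma\|_{op}$. A radius $2\sqrt{c\log m}$ then divides the gradient term of Theorem~\ref{th:main} by $m$.

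As an example, let $\Hc=\R^d$ and $\ell(h,(x,y))=\phi(y\langle h,x\rangle)$, with $y=\pm1$ and $\phi$ continuous and nonincreasing. Then $\ell^r(h,(x,y))=\phi(y\langle h,x\rangle-r\|x\|)$, so the radius is a margin.

\paragraph{A focus on $r=0$.}
Corollary~\ref{cor:main}(i) is an improvement even without any perturbation. In the theorem of \citet{hvsg25}, a fixed $\lambda$ leaves a threshold. Tuning $\lambda$ to one sample size leaves at least $\sqrt{2c\,\Gpop(Q)(\KL(Q,P)+\log(1/\delta))/m}$. Here a single $\lambda$ makes the gradient term decay for all $m$ and all $Q$, and $\log(1/\delta)$ no longer multiplies the gradient. This gain comes from using $N$ independent draws from $Q$. Product posteriors are a known device: see the paired voters of \citet{ger15} and the multi-sample bounds of \citet{mor22}.

\medskip
The damping factor comes from the next lemma, which is the main new step. It turns a comparison of odds into a comparison of variances, with no loss in the constant.

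\begin{lemma}\label{lem:var}
Let $\xi\ge0$ have mean $a$, variance $V<\infty$ and distribution function $u$. Let $\eta\in(0,1]$, and let $F\in[0,\infty]$ be a random variable whose distribution function $w$ satisfies
\begin{equation}\label{eq:odds}
w(t)\,(1-u(t))\le\eta\,(1-w(t))\,u(t)\qquad\text{for all }t\ge0.
\end{equation}
Then $F$ stochastically dominates a random variable $Y\ge0$ with $\E Y=a$ and $\Var(Y)\le\eta V$.
\end{lemma}

\begin{proof}
Define $k=\eta/(1-u+\eta u)$ and $v=ku$. The function $k$ is nondecreasing, with values in $[\eta,1]$. The function $v$ is the distribution function of a random variable $X\ge0$, and
\begin{equation}\label{eq:k}
k\,(1-u)=\eta\,(1-v).
\end{equation}
Condition \eqref{eq:odds} rearranges to $w\le v$, so $F$ stochastically dominates $X$.

If $\eta=1$ or $V=0$, then $v=u$ and we take $Y=X$. Otherwise $v\le u$, with strict inequality on the set $\{0<u<1\}$, which has positive length. Hence $\E X>a$, and by continuity there is a finite $b$ such that $Y=\min(X,b)$ has mean $a$. To bound the variance of $Y$, introduce
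\[
W=b-Y=\int_0^b\one\{X\le t\}\,dt,\qquad W'=\int_0^bk(t)\,\one\{\xi\le t\}\,dt.
\]
Both have mean $\int_0^bv(t)\,dt$. By \eqref{eq:k},
\begin{align}
\Var(W')&=2\iint_{0\le s<t\le b}k(s)\,k(t)\,u(s)\,(1-u(t))\,ds\,dt\notag\\
&=2\eta\iint_{0\le s<t\le b}v(s)\,(1-v(t))\,ds\,dt=\eta\,\Var(W)=\eta\,\Var(Y).\label{eq:W}
\end{align}
Since $k$ is nondecreasing, every $t\ge0$ satisfies
\[
k(t)\,\E[\xi\one\{\xi\le t\}]=\int_0^t\big(v(t)-k(t)u(s)\big)\,ds\le\int_0^t\big(v(t)-v(s)\big)\,ds=\E[X\one\{X\le t\}].
\]
Integrating over $t\in[0,b]$ gives $\E[W'\xi]\le\E[WX]$. Moreover $WX=WY$, because $W=0$ whenever $X\ne Y$. Therefore
\[
\Var(Y)=a\,\E W-\E[WY]\le a\,\E W'-\E[W'\xi]=-\Cov(W',\xi)\le\sqrt{\eta\,\Var(Y)\,V},
\]
where the last step uses the Cauchy--Schwarz inequality and \eqref{eq:W}. As $Y$ is bounded, it follows that $\Var(Y)\le\eta V$.
\end{proof}

Truncating from above and pairing with $(b-X)_+$ is borrowed from the theory of monotone mean-variance preferences \citep{mmrt09}.

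\begin{proof}[Proof of Theorem~\ref{th:main}]
We work on the event of Lemma~\ref{lem:pb} for
\[
\Omega=\Hc^N,\qquad\pi=P^{\otimes N},\qquad\psi(h_1,\dots,h_N,z)=\frac\lambda N\sum_{j=1}^N\ell^r(h_j,z).
\]
Taking $\nu=Q^{\otimes N}$ gives
\begin{equation}\label{eq:start}
\E_{z\sim\D}\E_{\nu}\big[1-e^{-\psi}\big]\le\lambda\Remp^r(Q)+\frac{N\,\KL(Q,P)+\log(1/\delta)}m.
\end{equation}
Let $Q$ be $\Sep(r,\eta)$. We may assume that the last expectation in (ii) is finite. Then $\Risk(Q)$ is finite, and so are $a=L_Q(z)$ and $V=\Var_{h\sim Q}(\ell(h,z))$ for almost every $z$. Fix such a $z$.

For $t\ge0$, consider $A=\{h\in\Hc:\ell(h,z)>t\}$ and $B=\{h\in\Hc:\ell^r(h,z)\le t\}$. By the definition of $\ell^r$, these sets are disjoint and at distance at least $r$. The separation inequality for $A$ and $B$ is exactly \eqref{eq:odds} for $\xi=\ell(h,z)$ and $F=\ell^r(h,z)$, with $h\sim Q$.

Let $\bar Y$ be the average of $N$ independent copies of the variable given by Lemma~\ref{lem:var}. Stochastic domination and the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give
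\[
\E_\nu\big[e^{-\psi}\big]=\big(\E\,e^{-\lambda F/N}\big)^N\le\E\,e^{-\lambda\bar Y}\le1-\lambda a+\frac{\lambda^2}2\left(a^2+\frac{\eta V}N\right).
\]
Substituting in \eqref{eq:start} and dividing by $\lambda$ proves (ii).

For (i), Proposition~\ref{prop:sep} allows $\eta=1/\cosh^2(r/\sqrt c)$. The Poincar\'e inequality gives $\E_{z\sim\D}[V]\le c\,\Gpop(Q)$, and Assumption~\ref{as:qsb} gives $\E_{z\sim\D}[a^2]\le C\,\Risk(Q)$. It remains to move $\frac{\lambda C}2\Risk(Q)$ to the left-hand side and divide by $1-\frac{\lambda C}2$.
\end{proof}

\subsection{Optimality of the damping factor}

The next result shows that the gradient term of Corollary~\ref{cor:main}(i) has the right dependence on each of its parameters.

\begin{theorem}\label{th:lower}
Fix $m\ge1$, $r\ge0$, $c,\Gamma>0$ and $B\in(0,m]$. There are a learning problem on $\Hc=\R^{2m}$, a prior $P$, a constant $C>0$ and a rule $\Sm\mapsto Q$ with the following properties, for every sample. The posterior is $\Poinc(c)$ and $\QSB(\ell,C)$, with $\ell(\cdot,z)\in\mathrm H^1(Q)$ for all $z$. It satisfies
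\[
\KL(Q,P)\le B,\qquad c\,\Gpop(Q)\le\Gamma,\qquad\Remp^r(Q)=\Gemp(Q)=0,
\]
and yet
\[
\Risk(Q)\ge\frac C2\ge\frac1{16\cosh(r/\sqrt c)}\sqrt{\frac{\Gamma B}m}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Suppose that $B\ge\log2$ and $m\ge8(B+\log(2/\delta))$, and apply Corollary~\ref{cor:main}(i) to this problem with $\lambda=1/C$. The first two terms contribute at most $C/4\le\Risk(Q)/2$, so the gradient term has to cover at least half of the risk. That term contributes at most $64\,\Risk(Q)$. Hence it cannot be reduced by more than an absolute factor. Since $\Gemp(Q)=0$, the theorem also shows that $\Gpop$ cannot be replaced by $\Gemp$ for general Poincar\'e posteriors.

\paragraph{Comparison with second-moment bounds.}
Take $c=\Gamma=B=1$, and consider the two problems built with $r=0$ and with $r=\frac12\log m$. Both posteriors are $\Poinc(1)$ and $\QSB(\ell,1)$. The construction shows that the two problems have the same data distribution and, on every sample, the same values of
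\[
\Remp(Q),\quad\Gemp(Q),\quad\KL(Q,P),\quad\Gpop(Q),\quad\E_{z\sim\D}\E_{h\sim Q}[\ell(h,z)^2].
\]
The first problem has risk at least $1/(16\sqrt m)$. So any valid bound that uses only this information is at least $1/(16\sqrt m)$ on both, with probability $1-\delta$. This covers \eqref{eq:intro} and the heavy-tailed bounds based on the second moment of the loss \citep[see][]{hg23,cwr23,rts24}, however they are tuned. On the second problem, Corollary~\ref{cor:main}(i) gives $\mathcal O(\log(2/\delta)/m)$.

\paragraph{Comparison with other flatness bounds.}
The loss $\ell^r$ is the sharpness-aware loss with batches of size one \citep{for21,af22}. The bound of \citet{for21} concerns bounded losses and has rate $m^{-1/2}$. It uses one ball, centred at the posterior mean, whose radius of order $\sqrt{cd}$ captures most of a Gaussian posterior. PAC-Bayes margin bounds \citep{ls02,bg22} are closer in spirit, as they also trade a margin for an exponentially small remainder. They use this trade to derandomise a bounded loss, while we use it to reduce a variance. More recently, \citet{lcg26} obtained flatness bounds of order $m^{-1/2}$ for deterministic predictors with smooth Lipschitz losses, and \citet{pen26} obtained bounds in expectation for SGD with subgaussian losses. These works address different questions and do not cover the setting of Theorem~\ref{th:main}.

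\subsection{Towards empirical bounds without smoothness}

By Theorem~\ref{th:lower}, no single radius removes the population gradient entirely. We therefore use all radii at once. For a scale $s>0$, define
\[
\ell^\sharp(h,z)=\sup_{h'\in\Hc}e^{-\|h-h'\|/s}\,\ell(h',z),\qquad\Remp^\sharp(Q)=\frac1m\sum_{i=1}^m\E_{h\sim Q}[\ell^\sharp(h,z_i)].
\]

\begin{theorem}\label{th:emp}
Fix $s,\lambda>0$. With probability at least $1-\delta$, for all $m\ge1$, $C>0$ and $0<c<4s^2$, every $Q$ that is $\Poinc(c)$ and $\QSB(\ell,C)$ satisfies
\[
\Risk(Q)\le\left[\left(\frac{4s^2+c}{4s^2-c}\right)^2+\lambda C\right]\left(\Remp^\sharp(Q)+\frac{\KL(Q,P)+\log(1/\delta)}{\lambda m}\right).
\]
The constant $4$ in the condition on $c$ is optimal. If $c>4s^2$, then for every $m$ and $C$ there are problems with $\Poinc(c)$ and $\QSB(\ell,C)$ posteriors for which, on every sample, $\Risk(Q)\ge C/2$ while $\Remp^\sharp(Q)$ and $\KL(Q,P)$ are arbitrarily small.
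\end{theorem}

The proof is in Appendix~\ref{app:emp}. It follows the infimum-convolution approach to concentration of \citet{mau91} and \citet{bl97}. Apart from $C$, the right-hand side depends only on the training sample, and the loss need not be differentiable. In contrast, the empirical bound of \citet[Section 3.2]{hvsg25} requires Lipschitz gradients for every $z\in\Zc$, together with a $\QSB$ condition on $\|\nabla_h\ell\|^2$.

\section{On the benefits of empirical gradients for Gaussian posteriors}

A supremum over perturbations can be hard to compute, and it can be much larger than the average loss. An average of training gradients is easier to handle. Theorem~\ref{th:lower} rules out a bound based on $\Gemp$ for general Poincar\'e posteriors. We now show that such a bound holds when only the mean of a Gaussian is learned.

\begin{theorem}\label{th:gauss}
Let $\Hc=\R^d$. Fix a positive definite matrix $\Sigma$, a number $\lambda>0$ and an integer $N\ge3$, and put $c=\|\Sigma\|_{op}$. With probability at least $1-\delta$, for all $m\ge1$ and $C>0$, every $Q=\mathcal N(\mu,\Sigma)$ that is $\QSB(\ell,C)$, with $\ell(\cdot,z_i)\in\mathrm H^1(Q)$ for $i\le m$, satisfies
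\[
\Risk(Q)\le(1+\lambda C)\left(\Remp(Q)+\frac{N\,\KL(Q,P)+\log(1/\delta)}{\lambda m}+\Delta_N\right),
\]
where
\[
\Delta_N=\min\left\{\frac{2\lambda c\,\Gemp(Q)}{N+1},\ \ \Remp(Q)+2^{-(N-3)/4}\sqrt{c\,\Gemp(Q)}\right\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. The prior $P$ is arbitrary. With $N=3$ and $\lambda=1/C$, the first entry of the minimum gives
\begin{equation}\label{eq:gauss3}
\Risk(Q)\le2\Remp(Q)+2C\,\frac{3\,\KL(Q,P)+\log(1/\delta)}m+\frac{c\,\Gemp(Q)}C.
\end{equation}
The second entry removes the threshold. A union bound with confidence levels $2^{-N}\delta$ lets us choose $N$ from the data. Taking $N=3+4\lceil\log_2(1+m(c\,\Gemp(Q))^{1/2}/C)\rceil$ gives, for all $m$,
\[
\Risk(Q)\le4\Remp(Q)+\frac{2C}m\Big(N\big(\KL(Q,P)+\log2\big)+\log(e/\delta)\Big).
\]
The rate is thus $\log(m)/m$, and the gradients enter only through a logarithm.

\paragraph{Comparison to literature.}
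For losses with $G$-Lipschitz gradients, and posteriors that are also $\QSB(\|\nabla_h\ell\|^2,C_2)$, the empirical bound of \citet[Section 3.2]{hvsg25} reads
\[
\Risk(Q)\le2\Remp(Q)+2\left(C+c\,\frac{4cG^2+C_2}C\right)\frac{\KL(Q,P)+\log(2/\delta)}m+\frac{2c\,\Gemp(Q)}C.
\]
It applies to all Poincar\'e posteriors. For Gaussians with a fixed covariance, \eqref{eq:gauss3} drops both extra assumptions, removes $G$ and $C_2$, and halves the gradient term. Gaussian smoothing is a familiar tool in generalisation bounds \citep[e.g.][]{neu21}. The additional ingredient here is the reverse hypercontractivity of \citet{bor82}, which bounds the smoothed loss from below on unseen data without any control of its variance.

\section{Conclusion}

For Poincar\'e posteriors, we determined up to an absolute constant how the width of a minimum on the training sample reduces the gradient term of a PAC-Bayes bound. The reduction is exponential in the width and does not depend on the dimension. Our bounds still involve the population constant $C$, and they do not reduce the KL term. Theorem~\ref{th:gauss} also needs a covariance fixed in advance, or chosen from a countable family by a union bound. Characterising the families of posteriors for which training gradients suffice remains open.

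\begin{thebibliography}{99}\small

\bibitem[Andriushchenko and Flammarion(2022)]{af22}
M.~Andriushchenko and N.~Flammarion. Towards understanding sharpness-aware minimization. \emph{ICML}, 2022.

\bibitem[Biggs and Guedj(2022)]{bg22}
F.~Biggs and B.~Guedj. On margins and derandomisation in PAC-Bayes. \emph{AISTATS}, 2022.

\bibitem[Bobkov and Ledoux(1997)]{bl97}
S.~Bobkov and M.~Ledoux. Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probability Theory and Related Fields}, 1997.

\bibitem[Borell(1975)]{bor75}
C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Inventiones Mathematicae}, 1975.

\bibitem[Borell(1982)]{bor82}
C.~Borell. Positivity improving operators and hypercontractivity. \emph{Mathematische Zeitschrift}, 1982.

\bibitem[Catoni(2007)]{cat07}
O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. Institute of Mathematical Statistics, 2007.

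\bibitem[Chugg et~al.(2023)]{cwr23}
B.~Chugg, H.~Wang and A.~Ramdas. A unified recipe for deriving (time-uniform) PAC-Bayes bounds. \emph{JMLR}, 2023.

\bibitem[Dziugaite and Roy(2017)]{dr17}
G.~K. Dziugaite and D.~Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. \emph{UAI}, 2017.

\bibitem[Foret et~al.(2021)]{for21}
P.~Foret, A.~Kleiner, H.~Mobahi and B.~Neyshabur. Sharpness-aware minimization for efficiently improving generalization. \emph{ICLR}, 2021.

\bibitem[Friedman and Tillich(2000)]{ft00}
J.~Friedman and J.-P. Tillich. Laplacian eigenvalues and distances between subsets of a manifold. \emph{Journal of Differential Geometry}, 56(2):285--299, 2000.

\bibitem[Germain et~al.(2015)]{ger15}
P.~Germain, A.~Lacasse, F.~Laviolette, M.~Marchand and J.-F. Roy. Risk bounds for the majority vote: from a PAC-Bayesian analysis to a learning algorithm. \emph{JMLR}, 2015.

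\bibitem[Haddouche and Guedj(2023)]{hg23}
M.~Haddouche and B.~Guedj. PAC-Bayes generalisation bounds for heavy-tailed losses through supermartingales. \emph{TMLR}, 2023.

\bibitem[Haddouche et~al.(2025)]{hvsg25}
M.~Haddouche, P.~Viallard, U.~\c{S}im\c{s}ekli and B.~Guedj. A PAC-Bayesian link between generalisation and flat minima. \emph{ALT}, PMLR 272:481--511, 2025. arXiv:2402.08508.

\bibitem[Hochreiter and Schmidhuber(1997)]{hs97}
S.~Hochreiter and J.~Schmidhuber. Flat minima. \emph{Neural Computation}, 1997.

\bibitem[Langford and Shawe-Taylor(2002)]{ls02}
J.~Langford and J.~Shawe-Taylor. PAC-Bayes \& margins. \emph{NeurIPS}, 2002.

\bibitem[Lemire~Paquin et~al.(2026)]{lcg26}
A.~Lemire Paquin, B.~Chaib-Draa and P.~Gigu\`ere. Smoothness-based derandomization of PAC-Bayes bounds. arXiv:2606.19105, 2026.

\bibitem[Maccheroni et~al.(2009)]{mmrt09}
F.~Maccheroni, M.~Marinacci, A.~Rustichini and M.~Taboga. Portfolio selection with monotone mean-variance preferences. \emph{Mathematical Finance}, 2009.

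\bibitem[Maurey(1991)]{mau91}
B.~Maurey. Some deviation inequalities. \emph{Geometric and Functional Analysis}, 1991.

\bibitem[McAllester(1999)]{mca99}
D.~McAllester. Some PAC-Bayesian theorems. \emph{Machine Learning}, 1999.

\bibitem[Morningstar et~al.(2022)]{mor22}
W.~Morningstar, A.~Alemi and J.~Dillon. PAC$^m$-Bayes: narrowing the empirical risk gap in the misspecified Bayesian regime. \emph{AISTATS}, 2022.

\bibitem[Neu et~al.(2021)]{neu21}
G.~Neu, G.~K. Dziugaite, M.~Haghifam and D.~Roy. Information-theoretic generalization bounds for stochastic gradient descent. \emph{COLT}, 2021.

\bibitem[Neyshabur et~al.(2017)]{ney17}
B.~Neyshabur, S.~Bhojanapalli, D.~McAllester and N.~Srebro. Exploring generalization in deep learning. \emph{NeurIPS}, 2017.

\bibitem[Peng et~al.(2026)]{pen26}
Z.~Peng, J.~Zhang, Y.~Wang, L.~Qi, Y.~Shi and Y.~Gao. Leveraging flatness to improve information-theoretic generalization bounds for SGD. arXiv:2601.01465, 2026.

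\bibitem[Rodr\'iguez-G\'alvez et~al.(2024)]{rts24}
B.~Rodr\'iguez-G\'alvez, R.~Thobaben and M.~Skoglund. More PAC-Bayes bounds: from bounded losses, to losses with general tail behaviors, to anytime validity. \emph{JMLR}, 2024.

\bibitem[Wen et~al.(2023)]{wen23}
K.~Wen, Z.~Li and T.~Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. \emph{NeurIPS}, 2023.

\bibitem[Zhang(2006)]{zha06}
T.~Zhang. Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Transactions on Information Theory}, 2006.

\end{thebibliography}

\appendix

\section{Supplementary details}

This appendix proves the classical tools in the form in which we use them.

\subsection{Separation inequalities}\label{app:sep}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Let $\alpha=Q(A)$ and $\beta=Q(B)$. We may assume that $r,\alpha,\beta>0$.

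(i) Fix $r'\in(0,r)$ and put $\epsilon=(r-r')/2$. The function $h\mapsto\min\{r',(\mathrm{dist}(h,A)-\epsilon)_+\}$ is $1$-Lipschitz. It equals $0$ within distance $\epsilon$ of $A$, and $r'$ within distance $\epsilon$ of $B$. Convolve it with a smooth density supported in the ball of radius $\epsilon$. This gives a smooth $\tau:\R^d\to[0,r']$ with $\|\nabla\tau\|\le1$, with $\tau=0$ on $A$ and with $\tau=r'$ on $B$. These values are extrema, so $\nabla\tau=0$ on $A\cup B$.

By the intermediate value theorem, there is $t_0\in[0,r']$ such that $g=\sinh((\tau-t_0)/\sqrt c)$ has mean zero under $Q$. We have $c\|\nabla g\|^2\le(1+g^2)\one_{(A\cup B)^c}$, so the Poincar\'e inequality gives $\E_Q[g^2\one_{A\cup B}]\le1-\alpha-\beta$. With $x=t_0/\sqrt c$ and $y=(r'-t_0)/\sqrt c$, this reads $\alpha\sinh^2x+\beta\sinh^2y\le1-\alpha-\beta$. Hence
\[
1-\alpha\ge\alpha\sinh^2x+\beta\cosh^2y,\qquad1-\beta\ge\beta\sinh^2y+\alpha\cosh^2x.
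\]
By the Cauchy--Schwarz inequality,
\[
(1-\alpha)(1-\beta)\ge\alpha\beta\,(\sinh x\sinh y+\cosh x\cosh y)^2=\alpha\beta\cosh^2(r'/\sqrt c).
\]
Let $r'$ increase to $r$.

(ii) The preimages of $A$ and $B$ under $x\mapsto\mu+\Sigma^{1/2}x$ are at distance at least $\rho=r/\|\Sigma\|_{op}^{1/2}$. Let $\Phi$ be the standard normal distribution function and write $\alpha=\Phi(x)$. Gaussian isoperimetry \citep{bor75} states that the open $\rho$-neighbourhood of a set of standard Gaussian measure $\Phi(x)$ has measure at least $\Phi(x+\rho)$. Thus $\beta\le\Phi(-x-\rho)$.

Let $\Lambda(y)=\log(\Phi(y)/\Phi(-y))$. Mills' inequality gives $\Lambda'(y)\ge\Phi'(y)/\Phi(-|y|)\ge|y|$. Therefore
\[
\log\frac{\alpha\beta}{(1-\alpha)(1-\beta)}\le\Lambda(x)-\Lambda(x+\rho)\le-\int_x^{x+\rho}|y|\,dy\le-\frac{\rho^2}4.\qedhere
\]
\end{proof}

\subsection{The supermartingale inequality}\label{app:pb}

\begin{proof}[Proof of Lemma~\ref{lem:pb}]
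Let $g(\omega)=\E_{z\sim\D}[1-e^{-\psi(\omega,z)}]\in[0,1]$. Then $\E_{z\sim\D}[e^{g-\psi}]=e^g(1-g)\le1$. Hence
\[
M_m=\E_{\omega\sim\pi}\exp\Big(m\,g(\omega)-\sum_{i=1}^m\psi(\omega,z_i)\Big)
\]
is a nonnegative supermartingale with $M_0=1$. By Ville's inequality, $\sup_mM_m\le1/\delta$ with probability at least $1-\delta$. The change of measure inequality states that $\E_\nu[\phi]\le\KL(\nu,\pi)+\log\E_\pi[e^\phi]$ when $\phi$ is bounded above and $\KL(\nu,\pi)<\infty$. Apply it to the exponent in $M_m$ and divide by $m$.
\end{proof}

\subsection{Exponential moments of Lipschitz functions}

The following is a version of the exponential integrability of Lipschitz functions under a Poincar\'e inequality \citep[see][]{bl97}.

\begin{lemma}\label{lem:exp}
If $Q$ is $\Poinc(c)$ and $g:\R^d\to\R$ is $(1/s)$-Lipschitz with $c<4s^2$, then
\[
\E_Q[e^g]\;\E_Q[e^{-g}]\le\left(\frac{4s^2+c}{4s^2-c}\right)^2.
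\]
\end{lemma}

\begin{proof}
By truncation, mollification and Fatou's lemma, we may assume that $g$ is bounded and smooth. Adding a constant to $g$ does not change the left-hand side, so we may also assume that $\E_Q[\sinh(g/2)]=0$. Put $J=\E_Q[\sinh^2(g/2)]$. The Poincar\'e inequality gives $J\le\frac c{4s^2}(1+J)$, that is, $J\le c/(4s^2-c)$. Finally, $\E_Q[e^g]\,\E_Q[e^{-g}]\le(\E_Q[\cosh g])^2=(1+2J)^2$.
\end{proof}

\section{Proofs}

\subsection{Proof of Corollary~\ref{cor:main}}\label{app:cor}

(i) Apply Theorem~\ref{th:main}(i) for each $N\ge1$ with confidence level $2^{-N}\delta$. With probability at least $1-\delta$, for all $N$,
\[
\Big(1-\frac{\lambda C}2\Big)\Risk(Q)\le\Remp^r(Q)+\frac{\log(1/\delta)}{\lambda m}+Nx+\frac yN,\qquad x=\frac K{\lambda m},\quad y=\frac{\lambda c\,\Gpop(Q)}{2\cosh^2(r/\sqrt c)}.
\]
We may assume $y<\infty$. The choice $N=\max\{1,\lceil\sqrt{y/x}\rceil\}$ gives $Nx+y/N\le x+2\sqrt{xy}$, which is the claim.

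(ii) Apply (i) with $\lambda=1/C$, radius $k\sqrt c$ and confidence level $\delta/((k+1)(k+2))$, for each integer $k\ge0$. These levels sum to $\delta$. For $k$ as in the statement, $4mc\,\Gpop(Q)\le C^2e^{2k}\le4C^2\cosh^2k$. Since $2K\ge1$, it follows that
\[
\frac1{\cosh k}\sqrt{\frac{2c\,\Gpop(Q)\,K}m}\le\frac{C\sqrt{2K}}m\le\frac{2CK}m.
\]
Substituting in (i) concludes the proof.\qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Dilating $\R^d$ preserves $r/\sqrt c$, $c\,\Gpop(Q)$, the risks and the KL divergence. We may thus assume $c=4$.

\emph{Construction.} Let $\D$ be uniform on $\Zc=\{1,\dots,2m\}$. Under $P$, let the coordinates of $h\in\R^{2m}$ be independent standard exponential variables. Define $t,p,M>0$ by
\[
e^{-t}=1-e^{-B/m},\qquad p=e^{-t-r},\qquad32M^2p=\Gamma,
\]
and set
\[
\ell(h,j)=M\,(h_j-t-r)_+^2,\qquad C=2Mp.
\]
Let $I$ be the set of indices that occur in $\Sm$, and let $\theta=1-|I|/(2m)\in[1/2,1]$. The posterior $Q$ is $P$ conditioned on $h_j\le t$ for all $j\in I$. It is a product measure, and $\KL(Q,P)=|I|B/m\le B$. Each $\ell(\cdot,j)$ is continuously differentiable with polynomial growth, as is its gradient's growth, so it lies in $\mathrm H^1(Q)$.

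\emph{Poincar\'e inequality.} Let $T<\infty$ and let $g$ be absolutely continuous on $[0,T]$ with $g(0)=0$. Integration by parts gives
\[
\int_0^Tg^2e^{-x}dx=-g(T)^2e^{-T}+2\int_0^Tgg'e^{-x}dx.
\]
By the Cauchy--Schwarz inequality, $\int_0^Tg^2e^{-x}dx\le4\int_0^T(g')^2e^{-x}dx$. This extends to $T=\infty$ by monotone convergence. Since $\Var(f)\le\E[(f-f(0))^2]$, every factor of $Q$ is $\Poinc(4)$. By the Efron--Stein inequality, so is $Q$.

\emph{Observed indices.} If $j\in I$, then $h_j<t$ almost surely under $Q$. Hence $\ell^r(h,j)=0$ and $\nabla_h\ell(h,j)=0$, so $\Remp^r(Q)=\Gemp(Q)=0$.

\emph{Unobserved indices.} If $j\notin I$, then $\E_Q[(h_j-t-r)_+^n]=n!\,p$ for $n\ge1$. Thus $L_Q(j)=C$ and $\E_Q\|\nabla_h\ell(h,j)\|^2=8M^2p$. As $L_Q$ takes only the values $0$ and $C$, the posterior is $\QSB(\ell,C)$. Moreover,
\[
\Risk(Q)=\theta C\ge\frac C2,\qquad4\,\Gpop(Q)=\theta\,\Gamma,\qquad\E_{z\sim\D}\E_{h\sim Q}[\ell(h,z)^2]=\frac34\,\theta\,\Gamma.
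\]
The last two quantities do not depend on $r$, and $C=\sqrt{\Gamma p/8}\le\sqrt\Gamma$. These are the facts used in the comparison that follows the theorem.

Finally, $e^{-t}\ge B/(2m)$ because $B\le m$. Hence
\[
\frac C2=\sqrt{\frac{\Gamma p}{32}}\ge\frac{e^{-r/2}}8\sqrt{\frac{\Gamma B}m}\ge\frac1{16\cosh(r/2)}\sqrt{\frac{\Gamma B}m},
\]
which is the claim for $c=4$.\qed

\subsection{Proof of Theorem~\ref{th:emp}}\label{app:emp}

We first record a consequence of $\QSB(\ell,C)$. For any $\kappa>0$, the Cauchy--Schwarz inequality gives
\[
\Risk(Q)^2\le\E_{\D}\left[\frac{L_Q}{\kappa+\lambda L_Q}\right]\E_{\D}\big[L_Q(\kappa+\lambda L_Q)\big].
\]
The last factor is at most $(\kappa+\lambda C)\Risk(Q)$. Therefore
\begin{equation}\label{eq:cs}
\Risk(Q)\le\frac{\kappa+\lambda C}\lambda\;\E_{z\sim\D}\left[\frac{\lambda L_Q(z)}{\kappa+\lambda L_Q(z)}\right].
\end{equation}

\emph{Upper bound.} Apply Lemma~\ref{lem:pb} with $\pi=P$, $\nu=Q$ and $\psi=\log(1+\lambda\ell^\sharp)$. Let $\kappa=\big(\frac{4s^2+c}{4s^2-c}\big)^2$. Fix $z$ such that $a=L_Q(z)\in(0,\infty)$, and write $\Psi=\ell^\sharp(\cdot,z)$, which is defined on all of $\R^d$.

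The triangle inequality gives $\Psi(h)\le e^{\|h-h'\|/s}\Psi(h')$, and $\Psi$ is not identically zero. So either $\Psi\equiv\infty$, or $\log\Psi$ is finite and $(1/s)$-Lipschitz. In the second case, Lemma~\ref{lem:exp} and $\E_Q[\Psi]\ge a$ give $\E_Q[1/\Psi]\le\kappa/a$. This bound is trivial in the first case. By convexity of $x\mapsto\lambda/(\lambda+x)$,
\[
\E_Q\big[1-e^{-\psi}\big]=\E_Q\left[\frac\lambda{\lambda+1/\Psi}\right]\ge\frac\lambda{\lambda+\kappa/a}=\frac{\lambda a}{\kappa+\lambda a}.
\]
The resulting inequality also holds when $a=0$, and $a<\infty$ for almost every $z$. Combining it with Lemma~\ref{lem:pb}, the bound $\psi\le\lambda\ell^\sharp$ and \eqref{eq:cs} proves the first claim.

\emph{Optimality.} By dilation, assume $c=4$ and $s<1$. Use the construction of Appendix~\ref{app:lower} with $B$ arbitrarily small, and with $\Gamma$ chosen so that $M=Ce^{t+r}/2$ for the prescribed $C$. Then $\Risk(Q)\ge C/2$. If $j\in I$ and $h_j\le t$, then
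\[
\ell^\sharp(h,j)\le M\sup_{y\ge0}y^2e^{-(r+y)/s}\le Me^{-r/s}=\frac{Ce^t}2\,e^{-r(1/s-1)}.
\]
The right-hand side tends to $0$ as $r\to\infty$.\qed

\subsection{Proof of Theorem~\ref{th:gauss}}\label{app:gauss}

Let $\gamma$ be the standard Gaussian measure on $\R^d$. For $\rho\in[0,1]$, let $T_\rho F(x)=\E_{y\sim\gamma}[F(\rho x+\sqrt{1-\rho^2}\,y)]$. The reverse hypercontractive inequality of \citet{bor82} states that, if $q<0<q'<1$ and $\rho^2\le(1-q')/(1-q)$, then every bounded measurable $F\ge1$ satisfies
\begin{equation}\label{eq:borell}
\big(\E_\gamma[(T_\rho F)^q]\big)^{1/q}\ge\big(\E_\gamma[F^{q'}]\big)^{1/q'}.
\end{equation}
By truncation and monotone convergence, \eqref{eq:borell} also holds for unbounded $F\ge1$.

\emph{Splitting the posterior.} Let $p=(N+1)/(N-1)\in(1,2]$ and $\zeta\sim\mathcal N(0,(1-1/N)\Sigma)$. Define
\[
\Psi(u,z)=\Big(\E_\zeta\big[(1+\lambda\ell(u+\zeta,z))^p\big]\Big)^{1/p}\in[1,\infty],\qquad\psi=\log\Psi.
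\]
These functions depend neither on $\mu$ nor on the sample. Let $\pi$ and $\nu$ be the images of $P^{\otimes N}$ and $Q^{\otimes N}$ under $(h_1,\dots,h_N)\mapsto\frac1N\sum_jh_j$. Then $\nu=\mathcal N(\mu,\Sigma/N)$, and $\KL(\nu,\pi)\le N\,\KL(Q,P)$ by data processing. If $u\sim\nu$ is independent of $\zeta$, then $u+\zeta\sim Q$. We work on the event of Lemma~\ref{lem:pb} for $\pi$ and $\psi$.

\emph{Population side.} Fix $z$ with $L_Q(z)<\infty$. Put $\rho=N^{-1/2}$ and $F(x)=(1+\lambda\ell(\mu+\Sigma^{1/2}x,z))^p$. Then
\[
\Psi(\mu+\rho\,\Sigma^{1/2}x,z)^p=T_\rho F(x).
\]
Take $q=-1/p$ and $q'=1/p$, so that $(1-q')/(1-q)=(p-1)/(p+1)=\rho^2$. Inequality \eqref{eq:borell} becomes $(\E_\nu[1/\Psi])^{-p}\ge(1+\lambda L_Q(z))^p$. Hence
\[
\E_\nu\big[1-e^{-\psi(\cdot,z)}\big]\ge\frac{\lambda L_Q(z)}{1+\lambda L_Q(z)}.
\]

\emph{Empirical side.} Write $\|\cdot\|_p$ for the norm of $\mathrm L^p(Q)$. By Jensen's inequality,
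\[
\E_\nu[\psi(\cdot,z_i)]\le\frac1p\log\E_\nu[\Psi(\cdot,z_i)^p]=\log\|1+\lambda\ell(\cdot,z_i)\|_p.
\]
Lemma~\ref{lem:pb} and \eqref{eq:cs} with $\kappa=1$ now give
\begin{equation}\label{eq:lp}
\Risk(Q)\le\frac{1+\lambda C}{\lambda}\left(\frac1m\sum_{i=1}^m\log\|1+\lambda\ell(\cdot,z_i)\|_p+\frac{N\,\KL(Q,P)+\log(1/\delta)}m\right).
\end{equation}

\emph{From norms to gradients.} Let $f=\ell(\cdot,z_i)$ have mean $a$ and variance $V$ under $Q$, and put $\theta=4/(N+1)\in(0,1]$. Since $1/p=(1-\theta)+\theta/2$, H\"older's inequality gives $\|g\|_p\le\|g\|_1^{1-\theta}\|g\|_2^\theta$ for every $g$. Taking $g=1+\lambda f$ yields
\begin{equation}\label{eq:first}
\log\|1+\lambda f\|_p\le\log(1+\lambda a)+\frac\theta2\log\left(1+\frac{\lambda^2V}{(1+\lambda a)^2}\right)\le\lambda a+\frac{2\lambda^2V}{N+1}.
\end{equation}
Next take $g=f$, and let $\epsilon=2^{-(1-\theta)/\theta}=2^{-(N-3)/4}$. The triangle inequality and the weighted AM--GM inequality give
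\begin{equation}\label{eq:second}
\frac1\lambda\log\|1+\lambda f\|_p\le\|f\|_p\le(2a)^{1-\theta}\big(\epsilon(a+\sqrt V)\big)^\theta\le2a+\epsilon\sqrt V.
\end{equation}
The Poincar\'e inequality gives $V\le c\,\E_Q\|\nabla f\|^2$. Average \eqref{eq:first} and \eqref{eq:second} over $i$, using the concavity of the square root for \eqref{eq:second}. Substituting the smaller of the two averages in \eqref{eq:lp} proves the theorem.\qed

\end{document}
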